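# How many eigenvalues does the Metropolis operator have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the eigenvalues above the essential spectrum of the Metropolis operator with step $h$ on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$. For the uniform density, a connected real-analytic boundary and any single $h$ smaller than its reach, their number is infinite if and only if $\Omega$ is a ball. For smooth data satisfying a nondegeneracy condition at the maxima of an effective mean curvature, we obtain two-term asymptotics for this number as $h\to0$. The second term is an explicit multiple of $|\partial\Omega|\,h^{1-d}|\log h|^{2-2/d}$. For the uniform density on a ball and small fixed $h$, we find the rate at which the eigenvalues accumulate.

## 1. Introduction and results

A walker in a smooth bounded region proposes a uniform step of length less than $h$, and stays put if the step would leave the region. At the boundary about half of the proposals are refused. The transition operator therefore has essential spectrum reaching up to about $1/2$. Above this level its spectrum consists of eigenvalues.

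**Problem.** *How many of these eigenvalues are there?*

For small $h$, we shall find that a disc has infinitely many and that every other ellipse has finitely many.

### Framework

Throughout, $d\ge2$, the set $\Omega\subset\mathbb R^d$ is bounded, open and connected, and $\rho$ is a probability density which is continuous and positive on $\overline\Omega$. Write $\omega_n$ for the volume of the unit ball of $\mathbb R^n$. The Metropolis operator is
$$T_hu(x)=m_h(x)u(x)+\frac1{\omega_dh^d}\int_{\Omega\cap B(x,h)}\min\Big(1,\frac{\rho(y)}{\rho(x)}\Big)u(y)\,dy,$$
where the rejection probability $m_h\in C(\overline\Omega)$ is determined by $T_h1=1$.

This is a self-adjoint contraction of $L^2(\rho\,dx)$. Its integral part is compact, so its essential spectrum is $m_h(\overline\Omega)$. Put $\mu_h=\max m_h$. For $\lambda\ge\mu_h$, let $N_h(\lambda)$ be the number of eigenvalues in $]\lambda,1]$, with multiplicity. The problem is to find
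$$N_h=N_h(\mu_h)\in\mathbb N\cup\{\infty\}.$$

When $\partial\Omega$ is smooth, $n$ denotes the inward unit normal, $\sigma$ the surface measure, and $H$ the sum of the principal curvatures (positive for a ball). The reach $R$ is the largest number such that, for every $s\in\partial\Omega$, the open ball $B(s+Rn(s),R)$ lies in $\Omega$ and $B(s-Rn(s),R)$ lies outside $\Omega$.

### Uniform density

**Theorem 1.** *Let $\rho$ be constant, let $\partial\Omega$ be connected and real-analytic, and let $0<h<R$. Then $N_h=\infty$ if and only if $\Omega$ is a ball.*

Analyticity cannot be replaced by smoothness (Remark 2.4).

### Smooth densities

Let $G_n(r)=\omega_n^{-1}\int_{|z|<1}\cos(rz_1)\,dz$, the integral being taken in $\mathbb R^n$. There is $\gamma<1/2$ such that $G_d(r)=\lambda$ has a unique positive solution $r(\lambda)$ for each $\lambda\in\,]\gamma,1[$; see Section 4. The Weyl term is
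$$W_h(\lambda)=(2\pi h)^{-d}\omega_d\,r(\lambda)^d\,|\Omega|.$$
We also set
$$q=2-\frac2d,\qquad \nu=\frac1{3d},\qquad A_d=\frac{2^{d/2}\,\Gamma(\frac{d+1}2)}{\sqrt\pi},\qquad b_d=\frac{\omega_{d-1}A_d^q}{(2\pi)^{d}}\int_{-\pi/2}^{\pi/2}\cos^q\psi\,d\psi .$$

For smooth $\partial\Omega$ and $\rho$, define the effective mean curvature on $\partial\Omega$ by
$$\mathcal H=H+|\nabla\log\rho|-n\cdot\nabla\log\rho .$$

**Assumption (H).** At each point where $\mathcal H$ attains its maximum:

- either $\rho$ is constant in a neighbourhood of the point in $\overline\Omega$, or the tangential gradient of $\rho$ is nonzero;
- $\mathcal H-\max\mathcal H$ does not vanish to infinite order.

If $\rho$ is constant and $\partial\Omega$ is connected and analytic, (H) holds unless $\Omega$ is a ball. This follows from Alexandrov's theorem that a closed connected embedded hypersurface of constant mean curvature is a sphere.

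**Theorem 2.** *Let $\partial\Omega$ be smooth, $\rho\in C^\infty(\overline\Omega)$, and $\frac12<\lambda_1<1$. Put $\ell=1+|\log(\lambda-\mu_h+h)|$. For small $h$, uniformly in $\mu_h+h\le\lambda\le\lambda_1$,*
$$N_h(\lambda)=W_h(\lambda)+b_d|\partial\Omega|\,h^{1-d}\ell^{\,q}+O(h^{1-d}\ell^{\,q-\nu}).\tag{1}$$
*Under (H), this holds uniformly in $\mu_h\le\lambda\le\lambda_1$. In particular $N_h$ is then finite for small $h$, and*
$$N_h=W_h(\tfrac12)+b_d|\partial\Omega|\,h^{1-d}|\log h|^{2-2/d}\big(1+O(|\log h|^{-\nu})\big).\tag{2}$$

In the plane, (2) reads
$$N_h=\frac{r_*^2}{4\pi}\,\frac{|\Omega|}{h^2}+\frac{|\partial\Omega|}{\pi^2}\,\frac{|\log h|}{h}+O\Big(\frac{|\log h|^{5/6}}h\Big),\qquad r_*=r(\tfrac12)\approx2.215 .$$
The boundary term in (2) is larger than the usual order $h^{1-d}$. It does not depend on $\rho$, and it needs no assumption on periodic billiard trajectories.

### The ball

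**Theorem 3.** *Let $\Omega$ be the unit ball and $\rho$ be constant. Fix $h>0$ sufficiently small, depending on $d$. Put*
$$\theta=2\arcsin\frac h2,\qquad \psi_j=\Big(j-1+\frac d2\Big)\theta-\frac{d\pi}4,\qquad M(\theta)=\lim_{J\to\infty}\frac1J\sum_{j=1}^J(\cos\psi_j)_+^q>0 .$$
*Then, as $\tau\downarrow0$,*
$$N_h(\mu_h+\tau)\sim\frac{2A_d^q\,M(\theta)}{(d-1)!\,\sin^{d-1}\theta}\;|\log\tau|^{2-2/d}.$$

### Earlier work and method

Diaconis, Lebeau and Michel [5] proved on Lipschitz domains that $N_h(1-\lambda)\le C(1+\lambda h^{-2})^{d/2}$ for $\lambda\le\delta_0$, with some $\delta_0<1/2$. For smooth densities they also identified the limits of the lowest eigenvalues of $h^{-2}(1-T_h)$. Weyl-type estimates on closed manifolds are in [7], and domains with cusps are treated in [9].

The competition between eigenvalues and the range of $m_h$ is studied by Chepelianskii, Majumdar, Schawe and Trizac [3], with exact computations on an interval. For constant $\rho$, the operator $1-T_h$ is a nonlocal Neumann Laplacian. Tadej [13] gives conditions for such operators to have nontrivial eigenvalues outside the essential spectrum. The same threshold delimits the consistency results for unnormalized spectral clustering in [8]. Conditions for finite or infinite discrete spectrum of a convolution operator with a potential on $\mathbb R^d$ are given in [1]. We have not found the characterization of the ball, or the counts at the edge $\mu_h$, in the literature.

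The mechanism is the following. The function $m_h$ varies by $O(h)$ along the boundary and drops linearly on entering $\Omega$. The weight $(\mu_h-m_h)^{-1}$ therefore has logarithmically large mass in a thin layer. There the Birman–Schwinger operator behaves like $|\log h|$ times the ball walk on $\partial\Omega$. The symbol $G_{d-1}$ of that walk decays like $r^{-d/2}$, which produces the exponent $q$.

Section 2 proves Theorem 1. Sections 3 to 5 separate the interior from the boundary layer. Theorems 2 and 3 are proved in Sections 6 and 7.

## 2. Variational approach and finiteness

All functions are real. For a quadratic form $Q$, let $\operatorname{ind}Q$ be the supremum of the dimensions of subspaces on which $Q$ is positive definite. Conjugation by $\rho^{1/2}$ turns $T_h$ into $m_h+K$ on $L^2(\Omega,dx)$, where $K$ has kernel
$$k(x,y)=\frac{\chi(x,y)}{\omega_dh^d}\,e^{-|\log\rho(x)-\log\rho(y)|/2},\qquad \chi(x,y)=1_{|x-y|<h}.$$
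Hence
$$N_h(\lambda)=\operatorname{ind}Q_\lambda,\qquad Q_\lambda(u)=\langle Ku,u\rangle-\int_\Omega Vu^2,\qquad V=\lambda-m_h .$$

Nonintegrability of $1/V$ is Coville's criterion [4] for the existence of a principal eigenfunction. The second part of the next result is a version that produces infinitely many eigenfunctions.

**Proposition 2.1.** *Let $V=\mu_h-m_h$. If $1/V\in L^1(\Omega)$, then $N_h<\infty$. If $2h<\operatorname{diam}\Omega$ and $1/V$ fails to be locally integrable at infinitely many points of $\overline\Omega$, then $N_h=\infty$.*

*Proof.* For $\tau>0$, the number $N_h(\mu_h+\tau)$ counts the eigenvalues greater than $1$ of $(V+\tau)^{-1/2}K(V+\tau)^{-1/2}$. The squared Hilbert–Schmidt norm of this operator is at most $(\omega_dh^d)^{-2}(\int 1/V)^2$. Letting $\tau\downarrow0$ proves the first assertion.

For the second, fix $p$ and choose distinct points of nonintegrability $x_1,\dots,x_p$ at mutual distances less than $h$. Normalize $(V+\tau)^{-1}1_{\Omega\cap B(x_i,1/j)}$ to a probability density $u_{ij}$. Then $\int Vu_{ij}^2$ is at most the reciprocal of the normalizing integral, so it is less than $1/j$ for a suitable $\tau>0$.

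For $a\in\mathbb R^p$ put $u_j=\sum_ia_iu_{ij}$ and $g=\sum_ia_ik(\cdot,x_i)$, and write $Q=Q_{\mu_h}$. Then $Ku_j\to g$ and $V^{1/2}u_j\to0$ in $L^2$, so
$$Q(u_j+\tfrac12g)\longrightarrow\sum_{i,i'}a_ia_{i'}k(x_i,x_{i'})+\|g\|^2+\tfrac14Q(g)\ \ge\ \tfrac12\|g\|^2 .$$
Here we used that $e^{-|t|/2}$ is a positive definite function and that $|Q(g)|\le2\|g\|^2$.

The sphere $\partial B(x_i,h)$ meets $\Omega$, because $\Omega$ is connected and has diameter greater than $2h$. It does so at some point lying on none of the other spheres. If $a_i\ne0$, then $g$ jumps across the sphere near that point. Thus $g\neq0$ whenever $a\ne0$. For large $j$, the form $a\mapsto Q(u_j+g/2)$ is therefore positive definite, and $N_h\ge p$. ∎

From now on $\partial\Omega$ is smooth and $h<R$. Let $\phi$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and put $t=\phi/h$. Near the boundary we write $x=(s,t)$ for $x=s+ht\,n(s)$. Set
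$$p_h(x)=\frac{|\Omega\cap B(x,h)|}{\omega_dh^d},\qquad v_h(s)=\mu_h-m_h(s).$$

For $s,y\in\partial\Omega$ we have the standard inequalities
$$|(y-s)\cdot n(s)|\le\frac{|y-s|^2}{2R},\qquad |n(y)-n(s)|\le\frac{|y-s|}R.\tag{3}$$
The first says that $y$ lies in neither tangent ball at $s$. For the second, the inner ball at either point is disjoint from the outer ball at the other. Hence $|R(n(s)+n(y))\pm(y-s)|^2\ge4R^2$, and one adds the two inequalities.

**Lemma 2.2.** *For each $s$ and almost every $t\in[0,1]$,*
$$\partial_tp_h(s,t)=\frac1{\omega_dh^{d-1}}\int_{\partial\Omega\cap B(x,h)}n(y)\cdot n(s)\,d\sigma(y),\tag{4}$$
*and the integrand is positive. For fixed $h<R$, one has $p_h(s,t)-p_h(s,0)\asymp t$ on $\partial\Omega\times[0,1]$.*

*Proof.* The function $p_h$ is Lipschitz, and (4) follows from $\nabla1_\Omega=n\,d\sigma$. Put $a=ht$. For $y\in\partial\Omega\cap B(x,h)$, the first inequality in (3) gives
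$$R^2>|y-s|^2(1-a/R)+a^2 .$$
So $|y-s|^2<2R^2$, and the second inequality gives $n(y)\cdot n(s)>0$. For $t\le1/2$ the region of integration contains $\partial\Omega\cap B(s,h/2)$, so the derivative is bounded below there. ∎

**Lemma 2.3.** *Suppose that $f_h\to f_0$ in $C^\infty$ near a point at which $f_0$ does not vanish to infinite order. Then, for small $h$, the functions $\log|f_h|$ are bounded in $L^2$ of a fixed neighbourhood of that point.*

*Proof.* In suitable coordinates, $|\partial_1^jf_h|\ge c$ on a box, for some $j\ge0$. The case $j=0$ is clear. If $j\geq 1$, consider the part of a line parallel to the first axis where $|f_h|<a$, and let $E$ be its length. It contains $j+1$ points at mutual distances at least $E/2j$. Their divided difference gives $c\le CaE^{-j}$. Thus $\{|f_h|<a\}$ has measure $O(a^{1/j})$, which suffices. ∎

**Proof of Theorem 1.** Here $m_h=1-p_h$, which vanishes for $t\ge1$. By Lemma 2.2,
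$$\mu_h-m_h(s,t)\asymp v_h(s)+t\qquad(0\le t\le1).\tag{5}$$
For a ball, $v_h=0$. Then $1/V$ is nonintegrable at every boundary point, and $N_h=\infty$ by Proposition 2.1.

Now suppose that $\Omega$ is not a ball. We use a theorem of Bucur and Fragalà [2, Corollary 5]: a connected open set of finite measure and diameter greater than $h$, for which $|\Omega\cap B(s,h)|$ is a positive constant on $\partial\Omega$, is a ball. It gives $v_h\not\equiv0$.

We claim that $v_h$ is analytic. For a unit tangent vector $e$ at $s$, and for $0\le\varrho\le h$ and $|\psi|\le\pi/2$, put
$$y=s+\varrho(\cos\psi\,e+\sin\psi\,n(s)),\qquad f=\varrho^{-1}\phi(y).$$
Since $\phi$ is analytic where $|\phi|<R$, the function $f$ is analytic, with value $\sin\psi$ at $\varrho=0$. It equals $\pm1$ at $\psi=\pm\pi/2$.

At a zero of $f$, (3) shows that $|\psi|<\pi/6$ and that $n(y)$ makes an angle less than $\pi/3$ with $n(s)$. Hence
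$$\partial_\psi f=n(y)\cdot(\cos\psi\,n(s)-\sin\psi\,e)>0 .$$
So $f$ has a unique zero $\psi_*(s,e,\varrho)$, and it is analytic. In a local analytic orthonormal frame,
$$\omega_dh^d\,m_h(s)=\int_0^h\int_{S^{d-2}}\int_{-\pi/2}^{\psi_*}\cos^{d-2}\psi\;d\psi\,de\,\varrho^{d-1}d\varrho ,$$
which proves the claim.

As $\partial\Omega$ is connected, $v_h$ has no zero of infinite order. Lemma 2.3, applied to a constant family, gives $\log v_h\in L^2(\partial\Omega)$. By (5), $1/V\in L^1(\Omega)$, and so $N_h<\infty$. ∎

**Remark 2.4.** Let $\rho$ be constant, and suppose that the smooth boundary contains an open piece of the boundary of an inner tangent ball of radius $R$. A suitably smoothed stadium is an example. On $\partial\Omega$, the function $m_h$ is at most its boundary value for a ball of radius $R$. For small $h$, equality holds on an open set. So $N_h=\infty$ by (5) and Proposition 2.1.

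## 3. The rejection probability near the boundary

In the rest of the paper $\rho$ is smooth and $h$ is small. Constants may depend on $\Omega,\rho,\lambda_1$, but not on $h$ or $\lambda$, until $h$ is fixed in Section 7. Put $\beta=\omega_{d-1}/\omega_d$.

**Lemma 3.1.**

- *(a) For $t\ge1$, $m_h=O(h)$. For $0\le t\le1$,*
$$m_h(s,0)-m_h(s,t)=\beta t+O(t^2+ht),\qquad m_h(s,0)-m_h(s,t)\ge ct .$$
- *(b) On $\partial\Omega$, $m_h=\frac12+\frac{\beta h}{2(d+1)}\mathcal H+O(h^2)$. Hence $\mu_h=\frac12+O(h)$ and $0\le v_h\le Ch$.*
- *(c) Under (H), $\|\log(v_h/h)\|_{L^2(\partial\Omega)}\le C$.*

*Proof.* Write $m_h=1-p_h+e_h$, where
$$e_h(x)=\frac1{\omega_dh^d}\int_{\Omega\cap B(x,h)}\Big(1-\frac{\rho(y)}{\rho(x)}\Big)_+dy=O(h).$$

(a) Moving $x$ by a distance $a\le h$ changes the integrand by $O(a)$. It changes the ball by a proportion $O(a/h)$, on which the integrand is $O(h)$. So $e_h(s,t)-e_h(s,0)=O(ht)$.

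For $t\le1/2$, the integral in (4) is the area of the projection of $\partial\Omega\cap B(x,h)$ on the tangent plane at $s$. This projection lies between the discs of radii $h(\sqrt{1-t^2}\pm Ch)$. Therefore
$$\partial_tp_h=\beta(1-t^2)^{(d-1)/2}+O(h).$$
Since $p_h$ is nondecreasing in $t$ and equals $1$ for $t\ge1$, (a) follows. In particular, $\mu_h$ is attained on $\partial\Omega$.

(b) In the variable $z=(y-s)/h$, the boundary is the graph $z_d=\frac h2\sum\kappa_iz_i^2+O(h^2)$, where the $\kappa_i$ are the principal curvatures. Integration gives
$$1-p_h(s)=\frac12+\frac{\beta hH}{2(d+1)}+O(h^2).$$
With $\zeta=\nabla\log\rho(s)$, we also have, up to $O(h^2)$,
$$e_h(s)=\frac h{\omega_d}\int_{|z|<1,\ z\cdot n>0}\frac{|\zeta\cdot z|-\zeta\cdot z}2\,dz=\frac{\beta h}{2(d+1)}(|\zeta|-\zeta\cdot n).$$

(c) By (b), $v_h/h$ tends uniformly to $\frac\beta{2(d+1)}(\max\mathcal H-\mathcal H)$. In view of Lemma 2.3, it suffices to show that $m_h(s)$ is smooth in $(s,h)$ near $(s_0,0)$ whenever $s_0$ is a maximum point of $\mathcal H$.

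Extend $\rho$ smoothly. The functions
$$f_1=1-|z|^2,\qquad f_2=h^{-1}\phi(s+hz),\qquad f_3=h^{-1}\big(1-\rho(s+hz)/\rho(s)\big)$$
are smooth up to $h=0$, where $f_2=n\cdot z$ and $f_3=-\zeta\cdot z$. Moreover
$$\omega_dp_h(s)=\int_{f_1,f_2>0}dz,\qquad \omega_de_h(s)=h\int_{f_1,f_2,f_3>0}f_3\,dz .$$
Such an integral is smooth in the parameters if, at each point, the constraints that vanish there have independent $z$-gradients. To see this, use a partition of unity and take those constraints as coordinates. The condition always holds for the first integral. It holds for the second when $\zeta$ is not parallel to $n$. In the other case allowed by (H), $e_h$ vanishes near $s_0$. ∎

In the layer $\Omega_1=\{0<t<1\}$ we have $dx=hJ\,d\sigma\,dt$, with $J=1+O(ht)$. For $\lambda=\mu_h+\tau\le\lambda_1$ with $\tau>0$, define
$$L(s)=\beta\int_0^1\frac{J(s,t)}{V(s,t)}\,dt .$$

**Lemma 3.2.** *Let $\ell=1+|\log(\tau+h)|$. If $\tau\ge h$, or if (H) holds, then $\|L-\ell\|_{L^2(\partial\Omega)}\le C$.*

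*Proof.* Put $a=\tau+v_h(s)\le1$. By Lemma 3.1(a),
$$\Big|\frac JV-\frac1{a+\beta t}\Big|\le C+\frac{Ch}{a+t}.$$
Hence $L=|\log a|+O(1+h|\log a|)$. The quantity $|\log a-\log(\tau+h)|$ is bounded when $\tau\ge h$, and it never exceeds $|\log(v_h/h)|$. Now use Lemma 3.1(c) and $h\ell\le C$. ∎

## 4. Comparison with the Laplacian

The function $G=G_d$ solves $G''+\frac{d+1}rG'+G=0$. It follows that $G'<0$ on $]0,r_0]$, where $r_0$ is the first zero of $G$, and that $G^2+G'^2$ is nonincreasing. For $r\ge r_0$ we get
$$|G(r)|\le\gamma:=|G'(r_0)|<\Big(\omega_d^{-1}\int_{|z|<1}z_1^2\,dz\Big)^{1/2}=(d+2)^{-1/2}\le\tfrac12 .$$
Thus $r(\lambda)$ is well defined and smooth on $]\gamma,1[$.

We use the sharp Weyl law [11], [10, Theorem 1.2.1]. On a smooth bounded domain $\Omega$, the number of Dirichlet or Neumann eigenvalues of $-\Delta$ below $E^2$ is $(2\pi)^{-d}\omega_d|\Omega|E^d+O(E^{d-1})$.

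For fixed $c$, the set $\{t>c\}$ is the image of $\Omega$ under a diffeomorphism with differential $I+O(h)$. By the min-max principle, its eigenvalues are those of $\Omega$ multiplied by $1+O(h)$. So for either boundary condition on $\{t>c\}$, locally uniformly in $\lambda\in\,]\gamma,1[$,
$$\#\{\text{eigenvalues of }-h^2\Delta\text{ below }r(\lambda)^2\}=W_h(\lambda)+O(h^{1-d}).\tag{6}$$

**Proposition 4.1.** *Let $\Omega_2=\{1<t<2\}$. There is $\kappa>0$ such that, for $\mu_h\le\lambda\le\lambda_1$:*

- *(a) on $L^2(t>2)$, the index of $Q_\lambda$ is at least $W_h(\lambda)-Ch^{1-d}$;*
- *(b) on $L^2(t>1)$, the index of $Q_\lambda(u)+\kappa\|u\|_{L^2(\Omega_2)}^2$ is at most $W_h(\lambda)+Ch^{1-d}$.*

*Proof.* Extend functions by zero. The operator $G(h|D|)$ averages over balls of radius $h$. On $L^2(t>1)$, Schur's test and Lemma 3.1(a) show that $Q_\lambda(u)$ differs by $O(h)\|u\|^2$ from
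$$Q^0_\lambda(u)=\langle(G(h|D|)-\lambda)u,u\rangle .$$
Changing $\lambda$ by $O(h)$ changes $W_h$ by $O(h^{1-d})$. It therefore suffices to treat $Q^0_\lambda$, uniformly for $\lambda$ in a compact subset of $]\gamma,1[$.

*Two inequalities between symbols.* Put
$$r=r(\lambda),\qquad y=\frac{G(|\xi|)}\lambda,\qquad b=r^2-|\xi|^2,\qquad w=\frac{G(|\xi|)-\lambda}b .$$
The function $w$ is smooth and positive. Let $a$ be its value at $|\xi|=r$. We have $y>1$ where $b>0$, and $|y|<1$ where $b<0$.

For a large even integer $m$,
$$|\log(w/a)|\le m\,\big|\log|y|\big|\quad\text{for all }\xi .$$
Indeed, on $|\xi|=r$ the left side vanishes and $\log|y|$ has a simple zero. On compact sets away from this sphere, $|\log|y||$ is bounded below. At infinity, $w\asymp|\xi|^{-2}$ and $|y|\le C|\xi|^{-1}$.

Set $F=y^m$. Then $w/a$ lies between $F$ and $1/F$, and $F-1$ has the sign of $b$. Treating the two signs of $b$ separately gives
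$$F(G-\lambda)\ge ab,\qquad aFb\ge G-\lambda .$$
Also, $y^m-1$ and $y-1$ have the same sign and $|y^m-1|\le C|y-1|$. So $(F-1)(G-\lambda)\ge2\kappa(F-1)^2$ for some $\kappa>0$. Consequently
$$F^2(G-\lambda)\ge F(G-\lambda)\ge ab,\tag{7}$$
$$G-\lambda+2\kappa(1-F)^2\le F(G-\lambda)\le aF^2b.\tag{8}$$
The operator $F(hD)=\lambda^{-m}G(h|D|)^m$ maps $L^2$ into $H^1$ and enlarges supports by at most $mh$.

*Proof of (a).* For $f\in H_0^1(t>m+2)$, the function $u=F(hD)f$ belongs to $L^2(t>2)$. By (7),
$$Q^0_\lambda(u)\ge a\int(r^2f^2-h^2|\nabla f|^2).$$
Now apply (6) with Dirichlet conditions.

*Proof of (b).* For $u\in L^2(t>1)$, put $f=F(hD)u$. Using (8) and $\|u\|^2_{L^2(\Omega_2)}\le2\|u-f\|^2+2\|f\|^2_{L^2(\Omega_2)}$, we obtain
$$Q^0_\lambda(u)+\kappa\|u\|^2_{L^2(\Omega_2)}\le a\int_{t>-m}(r^2f^2-h^2|\nabla f|^2)+2\kappa\|f\|^2_{L^2(\Omega_2)} .$$
Regard the right side as a form on $H^1(t>2)\oplus H^1(-m<t<2)$. Its index on the first space is given by (6) with Neumann conditions. On the second space, its index is at most that of
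$$\int_{\partial\Omega\times]-m,2[}\big(Cf^2-h^2|\nabla_sf|^2-|\partial_tf|^2\big)\,d\sigma\,dt .$$
By separation of variables and Weyl's bound on $\partial\Omega$, this is $O(h^{1-d})$. ∎

## 5. Comparison with the random walk on the boundary

On $L^2(\partial\Omega)$ define
$$Pf(s)=\frac1{\omega_{d-1}h^{d-1}}\int_{\partial\Omega}\chi(s,s')f(s')\,d\sigma(s').$$
For $\alpha>0$, let $n_P(\alpha)$ be the number of its eigenvalues greater than $\alpha$.

In this section $\mu_h<\lambda\le\lambda_1$, and $\ell\ge1$ is any number such that
$$\|L-\ell\|_{L^2(\partial\Omega)}\le C_0,\qquad\text{and either }h\ell\le C_0\text{ or }\rho\text{ is constant.}\tag{9}$$
Constants may depend on $C_0$.

**Proposition 5.1.** *Put $\eta=\min(\kappa,\frac14)\,\ell^{-\nu}$ and $\mathcal R=h^{1-d}\ell^{\,q-\nu}$. Under (9),*
$$n_P\Big(\frac{1+\eta}\ell\Big)-C\mathcal R\ \le\ N_h(\lambda)-W_h(\lambda)\ \le\ n_P\Big(\frac{1-2\eta}\ell\Big)+C\mathcal R .$$

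We first estimate how the kernel changes when a point is moved to the boundary. For $x=(s,t)\in\Omega_1$, put $D(x,y)=\chi(x,y)-\chi(s,y)$.

**Lemma 5.2.** *Let $y\in\partial\Omega$ and $|y'-y|\le ah$, with $0<a\le1$. Then*
$$\int_a^1\int_{\partial\Omega}|D(x,y')-D(x,y)|^2\,d\sigma(s)\,\frac{dt}t\le Ch^{d-1}a\log(e/a).$$
*If also $y'\in\partial\Omega$, the lower limit $a$ can be replaced by $0$.*

*Proof.* Let $S_y(t,a)$ be the measure of the set of $s$ for which $x=(s,t)$ satisfies $\big||x-y|-h\big|\le ah$. We claim that
$$\int_0^1S_y(t,a)\,dt+\sup_{0\le t\le1/2}S_y(t,a)\le Cah^{d-1}.\tag{10}$$
The integral is controlled by the volume of a spherical shell.

For the supremum we may assume $a\le1/4$, since $|s-y|\le3h$ in any case. Parametrize $s$ by its projection $y+hz$ on the tangent plane at $y$. Then
$$h^{-2}|x-y|^2=|z|^2+t^2+O(h)\quad\text{in }C^1(|z|\le3).$$
The set in question lies in $\frac12\le|z|\le3$, where the radial derivative of this function is at least $\frac12$. So it meets each ray in a set of length $O(a)$. This proves (10).

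If $\chi(x,y')\ne\chi(x,y)$, then $\big||x-y|-h\big|\le ah$. The inner integral in the lemma is therefore at most $4S_y(t,a)+4S_y(0,a)$, and (10) gives the first assertion. If $y'\in\partial\Omega$, then $|x-s|=ht$ shows that the inner integral is also at most
$$2S_y(0,t)+2S_{y'}(0,t)\le Cth^{d-1}.$$
This handles $t<a$. ∎

Call an operator *negligible* if it is the sum of an operator of rank $O(h^{1-d}\ell^{3q/4})$ and an operator of squared Hilbert–Schmidt norm $O(h^{1-d}\ell^{q/2})$.

Let $A$ be the compression of $V^{-1/2}KV^{-1/2}$ to $L^2(\Omega_1)$, and let $A'=KV^{-1/2}:L^2(\Omega_1)\to L^2(\Omega)$. By the definition of $L$, the formula
$$Uf(s,t)=\Big(\frac\beta{hL(s)V(s,t)}\Big)^{1/2}f(s)$$
defines an isometry from $L^2(\partial\Omega)$ into $L^2(\Omega_1)$.

**Lemma 5.3.** *Under (9), the operators $A-\ell\,UPU^*$ and $A'$ are negligible.*

*Proof.* For a function $E$ on $\Omega_1\times\Omega_1$, let $[E]$ be the operator with kernel
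$$(\omega_dh^d)^{-1}V(x)^{-1/2}E(x,x')V(x')^{-1/2},\qquad x=(s,t),\quad x'=(s',t').$$
Then
$$\|[E]\|^2_{HS}\le Ch^{2-2d}\int|E|^2\,\frac{d\sigma(s)\,dt}{V(x)}\,\frac{d\sigma(s')\,dt'}{V(x')}.\tag{11}$$
We shall use the two bounds $V\ge ct$ and $\int_0^1dt/V\le CL(s)$.

Put $\delta=\ell^{-3/(2d)}$. Choose a measurable map $\pi:\partial\Omega\to\partial\Omega$ with $|\pi s-s|\le\delta h$ which takes $O((\delta h)^{1-d})=O(h^{1-d}\ell^{3q/4})$ values. Note that $\ell\delta\log(e/\delta)\le C\ell^{q/2}$.

*The density.* If $\rho$ is constant, then $A=[\chi]$. Otherwise $A-[\chi]=[E]$, where $E=O(h)$ is supported in $|s-s'|<3h$. By (11) and (9),
$$\|A-[\chi]\|_{HS}^2\le Ch^{3-d}\|L\|_{L^2}^2\le Ch^{1-d}.$$

*Moving both points to the boundary.* Write
$$\chi(x,x')=\chi(s,s')+D(x,s')+D(x',s)+E_2(x,x'),\qquad E_2=D(x,x')-D(x,s').$$
The function $E_2$ is symmetric, so in (11) it suffices to integrate over $t\ge t'$. Lemma 5.2 with $y=s'$, $y'=x'$ and $a=t'$ gives
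$$\|[E_2]\|_{HS}^2\le Ch^{1-d}\int_0^1\log(e/t')\,dt'\le Ch^{1-d}.$$

The rank of $[D(x,\pi s')]$ is at most the number of values of $\pi$. The last assertion of Lemma 5.2 gives
$$\|[D(x,s')-D(x,\pi s')]\|_{HS}^2\le Ch^{1-d}\delta\log(e/\delta)\,\|L\|_{L^1}\le Ch^{1-d}\ell^{q/2}.$$
So $[D(x,s')]$ and its adjoint $[D(x',s)]$ are negligible.

*The main term.* One has $[\chi(s,s')]=UL^{1/2}PL^{1/2}U^*$. Since $\sqrt{L(s)L(s')}$ lies between $L(s)$ and $L(s')$,
$$\|L^{1/2}PL^{1/2}-\ell P\|_{HS}^2\le Ch^{1-d}\|L-\ell\|_{L^2}^2\le Ch^{1-d}.$$
This proves the assertion about $A$.

*The operator $A'$.* Replace $k(x,x')$ by $(\omega_dh^d)^{-1}\chi(x,\pi s')$. The resulting operator has admissible rank. Since $|x'-\pi s'|\le h(t'+\delta)$, the difference of these two kernels has squared $L^2(dx)$ norm $O(h^{-d}(t'+\delta+h^2))$. The term $h^2$ is absent when $\rho$ is constant. Integrating against $dx'/V(x')$ and using (9) bounds the squared Hilbert–Schmidt error by $Ch^{1-d}(1+\delta\ell)$. ∎

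**Proof of Proposition 5.1.** The number of singular values of a negligible operator that exceed $\eta$ is at most
$$Ch^{1-d}(\ell^{3q/4}+\ell^{q/2+2\nu})\le C\mathcal R .$$
Hence there is a subspace $Z\subset L^2(\Omega_1)$ of codimension $O(\mathcal R)$ on which both operators of Lemma 5.3 have norm at most $\eta$.

Let $u=V^{-1/2}w+u'$, with $w\in Z$ and $u'\in L^2(t>1)$. Since $A'w$ is supported in $t\le2$,
$$\begin{aligned}Q_\lambda(u)&=\langle Aw,w\rangle-\|w\|^2+2\langle A'w,u'\rangle+Q_\lambda(u')\\&\le\Big(\ell\langle UPU^*w,w\rangle-(1-2\eta)\|w\|^2\Big)+\Big(Q_\lambda(u')+\eta\|u'\|^2_{L^2(\Omega_2)}\Big).\end{aligned}$$
The operators $UPU^*$ and $P$ have the same nonzero eigenvalues, and $\eta\le\kappa$. Proposition 4.1(b) now gives the upper bound.

For the lower bound, note that for $w\in Z$,
$$Q_\lambda(V^{-1/2}w)\ge\ell\langle UPU^*w,w\rangle-(1+\eta)\|w\|^2 .$$
So $Q_\lambda$ has index at least $n_P((1+\eta)/\ell)-C\mathcal R$ on $L^2(\Omega_1)$. This space is $Q_\lambda$-orthogonal to $L^2(t>2)$, so we may add the index from Proposition 4.1(a). ∎

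## 6. Proof of the two-term law

It remains to count the eigenvalues of $P$. For $\alpha>0$, put
$$\Phi(\alpha)=\big|\{\xi\in\mathbb R^{d-1}:G_{d-1}(|\xi|)>\alpha\}\big| .$$

**Lemma 6.1.** *For $0<\alpha\le3$, $\ (2\pi)^{1-d}\Phi(\alpha)=b_d\,\alpha^{-q}(1+O(\alpha^{1/d}))$.*

*Proof.* The asymptotics of Bessel functions give
$$G_{d-1}(r)=A_dr^{-d/2}\big(\cos(r-d\pi/4)+O(1/r)\big).$$
With $X=(A_d/\alpha)^{2/d}$, the condition $G_{d-1}(r)>\alpha$ becomes
$$\cos(r-d\pi/4)+O(1/r)>(r/X)^{d/2}.$$
It forces $r\le CX$.

Let $\Psi(x)$ be the proportion of angles whose cosine exceeds $x$. This function is Hölder continuous of order $1/2$. On the period $[2\pi j,2\pi(j+1)]$, with $1\le j\le CX$, the right side above varies by $O(1/j)$. The condition therefore holds on a proportion $\Psi((r/X)^{d/2})+O(j^{-1/2})$ of the period, where $r$ is any of its points. Summing in polar coordinates,
$$\begin{aligned}\Phi(\alpha)&=(d-1)\omega_{d-1}\int_0^\infty\Psi\big((r/X)^{d/2}\big)r^{d-2}\,dr+O(X^{d-3/2})\\&=\frac{\omega_{d-1}X^{d-1}}{2\pi}\int_{-\pi/2}^{\pi/2}\cos^q\psi\,d\psi+O(X^{d-3/2}).\qquad∎\end{aligned}$$

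**Lemma 6.2.** *For $h^{1/8}\le\alpha\le2$, $\ n_P(\alpha)=b_d|\partial\Omega|\,h^{1-d}\alpha^{-q}(1+O(\alpha^{1/d}))$.*

*Proof.* In the spirit of [5], we compare with walks on flat tori. Fix a smooth triangulation of $\partial\Omega$. In each parameter simplex, keep the cubes of a grid of mesh $\sqrt h$ that lie inside it. Their images, which we call cells, cover $\partial\Omega$ up to area $O(\sqrt h)$.

On each cube, replace the parametrization by its differential at the centre and identify opposite faces. This identifies the cell with a flat torus $\mathbb T$, with Jacobian $1+O(\sqrt h)$. Transfer the $h$-ball average on $\mathbb T$ unitarily to the cell. Let $P^0$ be the direct sum of these operators, extended by zero.

Each row of the kernels of $P$ and $P^0$ has squared $L^2$ norm $O(h^{1-d})$. Fix a large constant $C_1$. Outside a set of area $O(\sqrt h)$, the point $s$ lies in a cell, at distance at least $C_1h$ from the rest of $\partial\Omega$. For such $s$, both rows are supported in that cell. On their supports, the Euclidean and toric distances from $s$ agree up to a factor $1+O(\sqrt h)$. The difference of the two rows then has squared norm $O(h^{1-d}\sqrt h)$. Altogether,
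$$\|P-P^0\|_{HS}^2\le Ch^{1-d}\sqrt h .$$
Thus $P-P^0$ has $O(h^{1-d})$ singular values greater than $h^{1/4}$.

The eigenvalues on $\mathbb T$ are the numbers $G_{d-1}(|\xi|)$, where $\xi$ runs through a lattice of covolume $(2\pi h)^{d-1}/|\mathbb T|$. This lattice has a fundamental domain of diameter $O(\sqrt h)$, and $G_{d-1}$ is $1$-Lipschitz. We sum over the cells and apply the min-max principle. It follows that $n_P(\alpha)$ lies between the two quantities
$$(2\pi h)^{1-d}\big(|\partial\Omega|+O(\sqrt h)\big)\,\Phi(\alpha\pm2h^{1/4})\mp Ch^{1-d}.$$
Since $h^{1/4}/\alpha\le h^{1/8}\le\alpha$, Lemma 6.1 finishes the proof. ∎

**Proof of Theorem 2.** Let $\lambda>\mu_h$, and assume either $\lambda\ge\mu_h+h$ or (H). By Lemma 3.2, the number $\ell$ in the theorem satisfies (9). Since $1\le\ell\le1+|\log h|$, Lemma 6.2 applies to both sides of Proposition 5.1, and this gives (1).

Under (H) the constants are uniform as $\lambda\downarrow\mu_h$, while $N_h(\lambda)$ increases to $N_h$. So (1) also holds at $\lambda=\mu_h$. Finally, Lemma 3.1(b) gives $W_h(\mu_h)=W_h(\frac12)+O(h^{1-d})$, and (2) follows. ∎

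## 7. The case of the ball

**Proof of Theorem 3.** The set $\partial\Omega\cap B(s,h)$ is a cap of angular radius $\theta$. Put $c_h=(\sin\theta/h)^{d-1}$. By (4),
$$V=\tau+\beta c_ht\,(1+o(1))\quad\text{as }t\to0 .$$
The function $L$ is constant on the sphere, and $L\sim|\log\tau|/c_h$ as $\tau\downarrow0$. Condition (9) holds with $\ell=L$, so Proposition 5.1 applies for all small $\tau$.

By the Funk–Hecke formula, $P$ acts on spherical harmonics of degree $j\ge1$ as multiplication by
$$\frac{d-1}{h^{d-1}}\int_0^\theta Z_j(\psi)\sin^{d-2}\psi\,d\psi=c_hg_j,\qquad g_j=\frac{C_{j-1}^{d/2}(\cos\theta)}{C_{j-1}^{d/2}(1)} .$$
Here $Z_j$ is the zonal harmonic with $Z_j(0)=1$, and $C_{j-1}^{d/2}$ is a Gegenbauer polynomial. The equality follows from the identities
$$(\sin^{d-2}\psi\;Z_j')'=-j(j+d-2)\sin^{d-2}\psi\;Z_j,\qquad Z_j'(\theta)=-\frac{j(j+d-2)}{d-1}\,g_j\sin\theta .$$
The multiplicity is asymptotic to $2j^{d-2}/(d-2)!$. Darboux's formula [12, Theorem 8.21.8] gives
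$$g_j=A_d(j\sin\theta)^{-d/2}\big(\cos\psi_j+O(1/j)\big).$$

Put $X=(A_d/\alpha)^{2/d}/\sin\theta$. Then $g_j>\alpha$ means
$$\cos\psi_j+O(1/j)>(j/X)^{d/2},$$
which forces $j\le CX$.

Modulo $2\pi$, the sequence $\psi_j$ has a limiting distribution $\varpi$. It is uniform on the circle if $\theta/\pi$ is irrational, and uniform on a coset of a finite subgroup otherwise. Since $0<\theta<\pi$, it charges $\{\cos\psi>0\}$, so $M(\theta)>0$.

As $X\to\infty$, the measures $X^{-1}\sum_j\delta_{(j/X,\psi_j)}$ converge vaguely to $dx\otimes\varpi$. The boundary of $\{\cos\psi>x^{d/2}\}$ is null for this measure. Therefore, as $\alpha\downarrow0$,
$$n_P(c_h\alpha)\sim\frac{2X^{d-1}}{(d-2)!}\iint_{x>0}1_{\{\cos\psi>x^{d/2}\}}\,x^{d-2}\,dx\,d\varpi(\psi)=\frac{2A_d^q\,M(\theta)}{(d-1)!\,\sin^{d-1}\theta}\,\alpha^{-q}.$$

Both thresholds in Proposition 5.1 have the form $c_h\alpha$ with $\alpha\sim1/|\log\tau|$. For fixed $h$, the terms $W_h$ and $\mathcal R$ are $o(|\log\tau|^q)$. The theorem follows. ∎
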